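\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bfseries A criterion for compact support in the Gneiting class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the functions $h$ for which a covariance of the Gneiting type, $h(t)^{-d/2}\varphi(\|x\|^2/h(t))$, can vanish beyond a fixed spatial distance. The answer does not depend on $d$. It is expressed by an index $\kappa(h)$, defined through a logarithmic integral. For bounded $h$, a compactly supported generator $\varphi$ exists if and only if $\kappa(h)\ge1$. For unbounded $h$, the condition $\kappa(h)\ge1$ is necessary and $\kappa(h)>1$ is sufficient. This strengthens the necessary condition of Zastavnyi and Porcu and supplies a converse. For variograms with a regular spectral density the criterion becomes an explicit test of non-quasianalyticity.
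\end{abstract}

\section{Introduction}

A covariance function with compact support produces sparse matrices, and this is what makes tapering useful for large data sets \cite{FGN}. It is therefore natural to look for compact support within the most widely used family of space-time models,
\begin{equation}\label{K}
K(x,t)=h(t)^{-d/2}\,\varphi\left(\frac{\rho^2(x)}{h(t)}\right),\qquad (x,t)\in\R^d\times E.
\end{equation}
Here $E$ is a real linear space, $h$ is positive, $\varphi$ is called the generator, and $\rho$ is usually the Euclidean norm. Gneiting \cite{G02} introduced this family with completely monotone generators, which never have compact support.

Zastavnyi and Porcu \cite[Theorem 3]{ZP} proved that all completely monotone generators are permissible exactly when $h$ is negative definite. They also proved \cite[Theorem 4]{ZP} that if a compactly supported generator is permissible, then $h^p$ is negative definite for an integer $p\ge1$ determined by the moments of $\varphi$. They gave no converse.

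Later work carried the construction to matrix-valued variograms and to metric spaces \cite{Sch,DS,BM}. Porcu, Bevilacqua and Genton \cite{PBG} built a different family, whose spatial support shrinks as the time lag grows. The closest work is that of Emery and Porcu \cite{EP}. They showed that, for suitable temporal functions, the generator may be the radial profile of a positive definite function in a finite dimension, and so may have compact support. To our knowledge, no condition on $h$ has been shown to be both necessary and sufficient.

We give such a condition. Besides asking that the real powers $h^\beta$ be negative definite, one must ask that they dominate the complex powers $h^{\beta+iy}$, with a constant whose logarithmic integral in $y$ converges. Let $\kappa(h)$ be the supremum of these $\beta$. We strengthen the conclusion of Zastavnyi and Porcu to $\kappa(h)\ge p$. Conversely, we construct compactly supported generators when $\kappa(h)>1$, and also when $\kappa(h)\ge1$ and $h$ is bounded. The support of $K(\cdot,t)$ has radius proportional to $\sqrt{h(t)}$, so this settles completely when $K$ can have bounded support in space. The one case that we do not decide in general is that of an unbounded $h$ with $\kappa(h)=1$.

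Section 2 collects the background. Section 3 states the characterization and gives examples. Necessity is proved in Section 4 and sufficiency in Section 5. Section 6 turns the criterion into conditions on the spectrum of $h$.

\section{Preliminaries}

Throughout, $h:E\to(0,\infty)$ is nonconstant and continuous on finite-dimensional subspaces. The generator $\varphi:[0,\infty)\to\R$ is continuous, with $\varphi(0)>0$. The function $\rho$ is continuous on $\R^d$, positive away from $0$, and satisfies $\rho(\lambda x)=|\lambda|\rho(x)$. We write $\|\cdot\|$ for the Euclidean norm and $(z)_k=z(z+1)\cdots(z+k-1)$. The letter $C$ denotes positive constants that may change from line to line.

Let $\Phi(E)$ be the class of positive definite functions on $E$. Let $\T$ be the set of functionals
\[
Tf=\sum_{j,k}c_jc_kf(t_j-t_k),\qquad t_j\in E,\quad c_j\in\R,\quad \sum_jc_j=0,
\]
the sums being finite. The class $N(E)$ of negative definite functions consists here of the real even $f$ with $Tf\le0$ for all $T\in\T$. It is a convex cone, closed under pointwise limits, and it contains $-f$ for every real $f\in\Phi(E)$. We need three further properties.
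\begin{description}
\item[(N1)] If $f\in N(E)$ and $f>0$, then $f\ge f(0)$, $f^\gamma\in N(E)$ for $0<\gamma\le1$, and $f^{-n}\in\Phi(E)$ for $n>0$.
\item[(N2)] If $f\in N(E)$ is bounded, then $H-f\in\Phi(E)$ for some constant $H$.
\item[(N3)] If $-f\in N(E)$, and $f$ is bounded and nonnegative, then $f\in\Phi(E)$.
\end{description}
For (N1) see \cite[Chapter 3]{BCR}. For (N2), apply an invariant mean in $u$ to the positive definite kernels $(t,t')\mapsto f(t+u)+f(t'+u)-f(t-t')-f(0)$. For (N3), restrict $f$ to a finitely generated subgroup $\mathbb Z^r$ of $E$. By (N2) and Herglotz's theorem, $f$ is there the Fourier transform of a measure that is nonnegative off the origin. The mass at the origin is the mean value of $f$, which is nonnegative too.

For compactly supported $\varphi$, put $G_d(v)=\int_{\R^d}\varphi(\rho^2(x))e^{i(x,v)}dx$. By \cite[Lemma 2]{ZP},
\begin{equation}\label{red}
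K\in\Phi(\R^d\times E)\iff G_d(\sqrt h\,v)\in\Phi(E)\quad\text{for all }v\in\R^d.
\end{equation}
We denote by $\G_d(h)$ the set of compactly supported generators for which \eqref{K}, with $\rho=\|\cdot\|$, is positive definite.

The Mellin transform is $\widetilde f(z)=\int_0^\infty f(u)u^{z-1}du$. Suppose that $f(\|x\|^2)$ and its Fourier transform $F(\|v\|^2)$ are continuous and integrable on $\R^d$. Then
\begin{equation}\label{mellin}
\widetilde F(z)=\pi^{d/2}4^z\,\frac{\Gamma(z)}{\Gamma(d/2-z)}\,\widetilde f(d/2-z),\qquad 0<\Re z<d/2.
\end{equation}
This classical formula follows on integrating Parseval's identity
\[
\int F(\|v\|^2)e^{-\tau\|v\|^2}dv=(\pi/\tau)^{d/2}\int f(\|x\|^2)e^{-\|x\|^2/(4\tau)}dx
\]
against $\tau^{d/2-z-1}d\tau$.

A \emph{Beurling weight} is an even, measurable, locally bounded function $W\ge1$ on $\R$ such that
\[
W(y+y')\le W(y)W(y'),\qquad \int_\R\frac{\log W(y)}{1+y^2}\,dy<\infty.
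\]
By subadditivity $\log W(y)/|y|$ has a limit at infinity, and the integral condition forces this limit to be $0$. The Beurling algebra $A_W$ \cite{Beu} consists of the functions
\[
Q(u)=\int_\R a(y)u^{iy}dy\quad(u>0),\qquad \|Q\|_W:=\int_\R|a(y)|W(y)\,dy<\infty.
\]
It is a Banach algebra under pointwise multiplication, and $\sup|Q|\le\|Q\|_W$. Dilations, complex conjugation and the substitution $u\mapsto1/u$ are isometries. If $Q$ is continuous and integrable for $du/u$, then $Q\in A_W$ exactly when $\int|\widetilde Q(iy)|W(y)dy$ is finite, and this integral equals $2\pi\|Q\|_W$.

\section{Characterization of compact support in the Gneiting class}

For $\beta>0$ with $h^\beta\in N(E)$, let $L_\beta(y)$ be the least $L\ge1$ such that
\[
|T(h^{\beta+iy})|\le L\,|T(h^\beta)|\qquad\text{for all }T\in\T,
\]
with $L_\beta(y)=\infty$ if there is none. Equivalently, $h^\beta\,(L+\cos(y\log h+\xi))\in N(E)$ for every $\xi\in\R$. The function $L_\beta$ is even and lower semicontinuous. Define
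\[
B(h)=\left\{\beta>0:\ h^\beta\in N(E),\ \int_\R\frac{\log L_\beta(y)}{1+y^2}\,dy<\infty\right\},\qquad \kappa(h)=\sup B(h),
\]
with $\sup\emptyset=0$. Clearly $\kappa(h^\beta)=\kappa(h)/\beta$.

The definition imposes no regularity on $L_\beta$. The next lemma shows that regularity is gained by lowering $\beta$ arbitrarily little.

\begin{lemma}\label{weight}
If $\beta\in B(h)$ and $0<\gamma<1$, then $h^{\beta\gamma}\in N(E)$ and $L_{\beta\gamma}$ is majorized by a Beurling weight. In particular, $(0,\kappa(h))\subset B(h)$.
\end{lemma}

\begin{proof}
The first assertion is (N1). Take $y_1,\dots,y_k$ with $L_\beta(y_j)<\infty$, and put $\zeta_j=1/(2kL_\beta(y_j))$. For every $\xi\in\R^k$ the function
\[
h_\xi=h^\beta\Bigl(1-\sum_{j=1}^k\zeta_j\cos(\xi_j+y_j\log h)\Bigr)
\]
is positive and belongs to $N(E)$. Hence $T(h_\xi^\gamma)\le0$ for all $T\in\T$.

Let $\Psi_0$ and $\Psi_1$ be the Fourier coefficients of $(1-\sum\zeta_j\cos\xi_j)^\gamma$ with indices $(0,\dots,0)$ and $(1,\dots,1)$. Average $T(h_\xi^\gamma)$ over $\xi\in[0,2\pi]^k$, once against $e^{-i(\xi_1+\dots+\xi_k)}$ and once against $1$. Since $T(h_\xi^\gamma)$ does not change sign,
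\[
|\Psi_1|\,\bigl|T(h^{\beta\gamma+i(y_1+\dots+y_k)})\bigr|\le\Psi_0\,|T(h^{\beta\gamma})|.
\]
Now $(1-u)^\gamma=1-\sum_{m\ge1}|\binom\gamma m|u^m$, and all powers of $\sum\zeta_j\cos\xi_j$ have nonnegative Fourier coefficients. Thus $\Psi_0\le1$. Keeping only the term $m=k$, and using $(k-1)!\ge(k/(2e))^k$, we also get
\[
|\Psi_1|\ge\Bigl|\binom\gamma k\Bigr|k!\prod_j\frac{\zeta_j}2
\ge\frac{\gamma(1-\gamma)^{k-1}(k-1)!}{(4k)^k\prod_jL_\beta(y_j)}
\ge\prod_j\frac1{C_\gamma L_\beta(y_j)},\qquad C_\gamma=\frac{8e}{\gamma(1-\gamma)}.
\]
Therefore $L_{\beta\gamma}\le W\le C_\gamma L_\beta$, where
\[
W(y)=\inf\Bigl\{\prod_{j=1}^kC_\gamma L_\beta(y_j):\ k\in\N,\ y_1+\dots+y_k=y\Bigr\}.
\]
The function $W$ is even and submultiplicative. It is measurable, because lower semicontinuity of $L_\beta$ makes each set $\{W<C\}$ $\sigma$-compact. It is bounded on a set of positive measure, hence near $0$ by Steinhaus' theorem, and hence on every bounded set. So $W$ is a Beurling weight.
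\end{proof}

For real $n>d/2$, the Mat\'ern generator is
\[
\M_n(u)=\frac1{\Gamma(n)}\int_0^\infty(4\pi\tau)^{-d/2}e^{-u/(4\tau)-\tau}\tau^{n-1}d\tau.
\]
The Fourier transform of $\M_n(\|x\|^2)$ is $(1+\|v\|^2)^{-n}$. We can now state the main result. Its proof is completed at the end of Section 5.

\begin{theorem}\label{main}
Let $d\in\N$.
\begin{enumerate}
\item If $K\in\Phi(\R^d\times E)$ for some $\rho$ and some compactly supported $\varphi$, then $\kappa(h)\ge1$.
\item Suppose that $\kappa(h)>1$, or that $\kappa(h)\ge1$ and $h$ is bounded. Then for all $n>d/2$ and $R_0>0$, some member of $\G_d(h)$ coincides with $\M_n$ on $[0,R_0]$. Every completely monotone generator is a locally uniform limit of members of $\G_d(h)$.
\item Some positive definite function \eqref{K} vanishes outside a cylinder $\{\|x\|\le R\}\times E$ if and only if $h$ is bounded and $\kappa(h)\ge1$.
\item For every $h$, the set $\G_d(h^\beta)$ is nonempty if $0<\beta<\kappa(h)$ and empty if $\beta>\kappa(h)$.
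\end{enumerate}
\end{theorem}

The following examples, with $E=\R^l$, draw on Section 6.

\begin{description}
\item[Example 1] If $h$ is real-analytic near $0$, then $\kappa(h)=0$ by Theorem \ref{gap}. Thus $1+\|t\|^2$, $2-e^{-\|t\|^2}$ and $2-\cos t_1$ admit no compactly supported generator, for any $d$ and $\rho$. All three satisfy the necessary conditions on $h$ found in \cite{ZP}.

\item[Example 2] Let $h(t)=1+\int(1-\cos(t,\omega))e^{-w(\|\omega\|)}d\omega$. By Theorem \ref{regular}, $\G_d(h)\ne\emptyset$ when $w(r)=a\log(1+r)$ with $a>l$. These are the Mat\'ern variograms, of any smoothness. The same holds for $w(r)=r^a$ with $0<a<1$, although $h$ is then infinitely differentiable. If $w$ is as in that theorem and $w(r)=r(\log r)^{-a}$ for large $r$, with $a>0$, then $\G_d(h)\ne\emptyset$ if and only if $a>1$.

\item[Example 3] Roughness of $h$ is not sufficient. Let $h(t)=1+\sum_{j\ge1}2^{-j}(1-\cos\omega_jt)$ on $\R$, where the $\omega_j$ are rationally independent and grow as fast as we please. The point $(q+1)\omega_1$ is not a sum of at most $q$ numbers $\pm\omega_j$. So \eqref{conv} below fails for every $q$, and $\kappa(h)=0$.

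\item[Example 4] For Gneiting's function $h=1+\|t\|^\alpha$, we have $\kappa(h)=2/\alpha$ if $0<\alpha<2$, while $\kappa(h)=0$ if $\alpha=2$. The bound $\kappa(h)\le2/\alpha$ holds because continuous negative definite functions grow at most quadratically. For the reverse bound we use generators that are positive definite in a finite dimension, an idea due to \cite{EP}.

Let $1\le\beta<2/\alpha$. Then $h^\beta=\psi(\|t\|^{\alpha\beta})$, where $\psi(u)=(1+u^{1/\beta})^\beta$ preserves the upper half-plane and is therefore a Bernstein function. Choose an integer $m\ge2$ with $(1-\|t\|^{\alpha\beta})_+^{m-1}\in\Phi(\R^l)$; it exists by the Kuttner--Golubov theorem (see \cite{G01}). Choose a compactly supported $\varphi$ with $\varphi(\|\cdot\|^2)\in\Phi(\R^{d+2m})$, and write $G_d(v)=F(\|v\|^2)$. For $k\le m$, the function $(-1)^kF^{(k)}$ is a positive multiple of the corresponding transform in dimension $d+2k$, so it is nonnegative. By Fa\`a di Bruno's formula, the derivatives of $F(s\psi(u))$ alternate in the same way. By \cite{Wil}, this function is then a mixture of the functions $(1-\lambda u)_+^{m-1}$, $\lambda\ge0$. Hence $\varphi\in\G_d(h^\beta)$ by \eqref{red}, and $\kappa(h)\ge\beta$.
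\end{description}

\section{Necessary conditions for a compactly supported generator}

For $\|v\|=1$, put
\[
p(v)=\min\Bigl\{k\in\N:\ \int_{\R^d}\varphi(\rho^2(x))(x,v)^{2k}dx\ne0\Bigr\}.
\]
Under the hypotheses of the next theorem, \cite[Theorem 4]{ZP} states that $p(v)$ is finite and $h^{p(v)}\in N(E)$. The latter conclusion follows from ours on letting $\beta\uparrow p(v)$.

\begin{theorem}\label{nec}
Let $\varphi$ have compact support and let $K\in\Phi(\R^d\times E)$. Then $\kappa(h)\ge p(v)$ for every unit vector $v$.
\end{theorem}

\begin{proof}
Since $K(0,\cdot)\in\Phi(E)$, the function $h$ is even and $h\ge h(0)$. Fix $v$ and put $p=p(v)$. Let $f(r^2)$ be the integral of $\varphi\circ\rho^2$ over the hyperplane $(x,v)=r$. Then $f$ is continuous, compactly supported and not identically zero, and
\[
F(s):=G_d(\sqrt s\,v)=\int_\R f(r^2)\cos(\sqrt s\,r)\,dr.
\]
The function $F$ is bounded on $[0,\infty)$, and $F(0)-F(s)=O(s^p)$ at $0$. By \eqref{red}, $F(sh)\in\Phi(E)$ for all $s\ge0$. In particular $F\ge0$, so that $r\mapsto F(r^2)$ is integrable and \eqref{mellin} applies in dimension one.

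For $z=\beta+iy$ with $0<\beta<p$, put
\[
I(z)=\int_0^\infty(F(0)-F(s))s^{-z-1}ds.
\]
A change of variable gives $I(z)\,T(h^z)=-\int_0^\infty T(F(sh))s^{-z-1}ds$. Since $T(F(sh))\ge0$,
\begin{equation}\label{Iz}
|I(z)|\,|T(h^z)|\le-I(\beta)\,T(h^\beta),\qquad T\in\T.
\end{equation}

The expression
\[
\int_0^1(F(s)-F(0))s^{\zeta-1}ds+\frac{F(0)}\zeta+\int_1^\infty F(s)s^{\zeta-1}ds
\]
is meromorphic for $-p<\Re\zeta<1/2$. It equals $\widetilde F(\zeta)$ for $\Re\zeta>0$ and $-I(-\zeta)$ for $\Re\zeta<0$. Thus, for $\beta\notin\N$, \eqref{mellin} gives
\[
I(z)=-\sqrt\pi\,4^{-z}\,\frac{\Gamma(-z)}{\Gamma(1/2+z)}\,\widetilde f(1/2+z).
\]
By Stirling's formula, the modulus of the quotient is comparable to $(1+|y|)^{-2\beta-1/2}$. If $f$ vanishes beyond $R$, then $R^{-z}\widetilde f(1/2+z)$ is bounded, holomorphic and not identically zero for $\Re z>0$. Such a function has a convergent logarithmic integral on the line $\Re z=\beta$ \cite[Chapter III]{Koo}. Hence
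\begin{equation}\label{logI}
\int_\R\frac{\bigl|\log|I(\beta+iy)|\bigr|}{1+y^2}\,dy<\infty.
\end{equation}

Choose $t_0$ with $h(t_0)>h(0)$. For the functional with points $0,t_0$ and coefficients $1,-1$, we have $T(h^\beta)<0$ and $T(h^z)\ne0$. So \eqref{Iz} and \eqref{logI} force $I(\beta)>0$. Now \eqref{Iz}, for general $T$, shows that $h^\beta\in N(E)$ and
\[
L_\beta(y)\le\max\{1,\ I(\beta)/|I(\beta+iy)|\}.
\]
By \eqref{logI}, every noninteger $\beta\in(0,p)$ belongs to $B(h)$.
\end{proof}

\section{Sufficient conditions for a compactly supported generator}

We cut off the tail of the Mat\'ern generator in such a way that the error is small in a prescribed Beurling algebra.

\begin{lemma}\label{cut}
Let $W$ be a Beurling weight, $n>d/2$ and $R_0>0$.
\begin{enumerate}
\item There is a function $\theta$, equal to $1$ for large $u$, with $u^{-N}\theta\in A_W$ for all $N>0$.
\item There are compactly supported generators $\varphi_R$, $R\ge1$, equal to $\M_n$ on $[0,R_0]$, with the following properties. Let $F_R(\|v\|^2)$ be the Fourier transform of $\varphi_R(\|x\|^2)$, and write
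\[
F_R(u)=(1+u)^{-n}-P_R(u)=(1+u)^{-n}(1-Y_R(u)).
\]
Then, as $R\to\infty$:
\begin{enumerate}
\item $P_R$ is holomorphic near the disc $|u|\le1/2$ and tends to $0$ uniformly on it;
\item $\|u^cP_R\|_W\to0$ for each $c\in\{-\frac32,-\frac12,\frac12,\frac32,\dots\}$;
\item $\|Y_R\|_W+\|Y_R/u\|_W\to0$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $W_1(y)=W(y)e^{\sqrt{|y|}}$ is a Beurling weight, and the members of $A_{W_1}\subset A_W$ are infinitely differentiable. By the Paley--Wiener theorem \cite[Theorem XII]{PW}, a positive function in $L^2(\R)$ with convergent logarithmic integral is the modulus of a function whose Fourier transform vanishes on a half-line. Applying this to $((1+y^2)W_1(y))^{-1}$, we find a nonzero $Q\in A_{W_1}$ that vanishes for $u\ge1$. If $Q(u_0)\ne0$, then $Q(u)Q(u_0^2/u)$ is nonzero and has compact support in $(0,\infty)$. Let $Q_1$ be a dilate of it with support in $(R_0,\infty)$, and put
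\[
\vartheta(u)=Ce^{-(\log u)^2}|Q_1(u)|^2,\qquad \theta(u)=\int_0^u\vartheta(\lambda)\frac{d\lambda}\lambda,
\]
where $C$ is chosen so that $\theta=1$ for large $u$. For every real $c$, the function $u^ce^{-(\log u)^2}$ has a Gaussian Mellin transform, so $u^c\vartheta\in A_{W_1}$. Integration by parts gives $\widetilde\theta(z)=-\widetilde\vartheta(z)/z$ for $\Re z<0$. Hence $u^{-N}\theta\in A_{W_1}$ for $N>0$, which proves statement 1.

For statement 2, put $\varphi_R=\M_n-e_R$, where
\[
e_R(u)=\M_n(u)\theta(u/R)+a_R\vartheta(u)+b_R\vartheta(u/2).
\]
The constants $a_R,b_R$ are determined by $\int e_R(\|x\|^2)dx=\int\|x\|^2e_R(\|x\|^2)dx=0$. This system is nonsingular, since the two moments of $\vartheta$ are positive and dilation multiplies them by different factors. Its matrix does not depend on $R$, so $a_R,b_R\to0$. The generator $\varphi_R$ has compact support and equals $\M_n$ on $[0,R_0]$.

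The function $\M_n(\|x\|^2)$ and its derivatives are $O(e^{-3\|x\|/4})$ at infinity. Since $3/4>1/\sqrt2$, property (a) follows by dominated convergence from
\[
P_R(u)=\int_{\R^d}e_R(\|x\|^2)\cos(\sqrt u\,x_1)\,dx.
\]

Next, $e_R(\|x\|^2)$ is a Schwartz function that vanishes near $0$. So $\widetilde e_R$ is entire and $P_R$ decreases rapidly at $+\infty$. Also $P_R(u)=O(u^2)$ at $0$. Formula \eqref{mellin} for the pair $e_R,P_R$ therefore extends to $\Re z>-2$. On a line $\Re z=c$, with $c$ as in (b), the quotient of gamma functions is continuous and grows at most polynomially. Hence
\[
\|u^cP_R\|_W\le C\|u^{c'}e_R\|_{W_1},\qquad c'=d/2-c.
\]
We have $\widetilde\M_n(z)=C4^z\Gamma(z)\Gamma(z+n-d/2)$, which decays exponentially on vertical lines. So $u^b\M_n\in A_{W_1}$ for all $b>0$. For $N>|c'|$ we obtain
\[
\|u^{c'}\M_n(u)\theta(u/R)\|_{W_1}\le R^{-N}\|u^{c'+N}\M_n\|_{W_1}\|u^{-N}\theta\|_{W_1}\to0.
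\]
Together with $a_R,b_R\to0$, this proves (b).

Finally, take an integer $m\ge n+1$. For $j=0,1$ write
\[
u^{-j}Y_R=\bigl[u^{1/2}(1+u)^{n-m}\bigr]\,\bigl[u^{-j-1/2}(1+u)^mP_R\bigr].
\]
The first factor is in $A_W$, because its Mellin transform is a beta function that decays exponentially. The second tends to $0$ in $A_W$ by (b). This proves (c).
\end{proof}

\begin{theorem}\label{suf}
Let $h\in N(E)$ satisfy one of the following conditions:
\begin{enumerate}
\item $L_1$ is majorized by a Beurling weight;
\item $h$ is bounded and $\kappa(h)>0$.
\end{enumerate}
Then for all $d\in\N$, $n>d/2$ and $R_0>0$, some member of $\G_d(h)$ equals $\M_n$ on $[0,R_0]$.
\end{theorem}

\begin{proof}
In case 1 put $\beta=1$. In case 2 fix $0<\beta<\min\{1,\kappa(h)\}$. By hypothesis or by Lemma \ref{weight}, $L_\beta\le W$ for some Beurling weight $W$. Integrating the inequality that defines $L_\beta$, we get
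\begin{equation}\label{calc}
|T(h^\beta Q(h))|\le\|Q\|_W\,|T(h^\beta)|,\qquad Q\in A_W,\ T\in\T.
\end{equation}
Apply Lemma \ref{cut} with this $W$. By \eqref{red} and continuity at $s=0$, it is enough to find $R$ such that $F_R(sh)\in\Phi(E)$ for all $s>0$. We take $R$ so large that $\|Y_R\|_W<1$; then $F_R>0$.

\emph{Case 1.} We have $F_R(u)^{-1/n}=(1+u)(1-Y_R)^{-1/n}=1+u+uQ_R(u)$, where
\[
Q_R=\Bigl(Y_R+\frac{Y_R}u\Bigr)\sum_{k\ge1}\frac{(1/n)_k}{k!}Y_R^{k-1}.
\]
By (c), $\|Q_R\|_W\le1$ for large $R$. The dilates of $Q_R$ have the same norm. By \eqref{calc}, the function $1+sh+shQ_R(sh)$ therefore belongs to $N(E)$, and it is at least $1$. By (N1), its power $F_R(sh)$ is positive definite.

\emph{Case 2.} By (N2) we can write $h=H(1-g)$ with $H>0$ and $g\in\Phi(E)$. Fix any such representation. Then $|g|\le g(0)<1$. For $T\in\T$ put $x_k=T(g^k)\ge0$. All constants below are independent of $T$, $s$ and $R$.

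We first show that finitely many of the $x_k$ control all the others. Choose $\lambda$ with $\theta(\lambda u)=1$ for $u\ge h(0)$. Taking $Q(u)=u^{-1-\beta}\theta(\lambda u)$ in \eqref{calc} gives $T(h^{-1})\le C|T(h^\beta)|$. Expanding both sides in powers of $g$, we obtain
\[
\sum_{k\ge1}x_k\le C\sum_{k\ge1}\Bigl|\binom\beta k\Bigr|x_k.
\]
Choose $q$ such that $C|\binom\beta k|\le1/2$ for $k>q$. Absorbing those terms into the left side, we find
\begin{equation}\label{finite}
\sum_{k\ge1}x_k\le C\sum_{k=1}^qx_k,\qquad\text{and hence}\qquad |T(h^\beta)|\le C\sum_{k=1}^qx_k.
\end{equation}

Put $\sigma=sH$. The binomial series gives
\begin{equation}\label{lower}
T\bigl((1+sh)^{-n}\bigr)\ge(1+\sigma)^{-n}\sum_{k=1}^q\frac{(n)_k}{k!}\Bigl(\frac\sigma{1+\sigma}\Bigr)^kx_k.
\end{equation}
We compare $T(P_R(sh))$ with this quantity in two ranges of $\sigma$.

Let $\sigma\ge1/8$. Fix $c\ge n$ as in (b). Then $P_R(sh)=s^{-c}h^\beta Q(h)$, where
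\[
Q(u)=\bigl[u^{-c-\beta}\theta(\lambda u)\bigr]\,\bigl[(su)^cP_R(su)\bigr].
\]
By \eqref{calc}, \eqref{finite} and \eqref{lower},
\[
|T(P_R(sh))|\le C\|u^cP_R\|_W\,\sigma^{-c}\sum_{k=1}^qx_k\le C\|u^cP_R\|_W\,T\bigl((1+sh)^{-n}\bigr).
\]

Let $\sigma<1/8$, and put $\varepsilon_R=\max_{|u|\le1/2}|P_R(u)|$. Cauchy's inequality gives $|P_R^{(k)}(\sigma)|/k!\le4^k\varepsilon_R$. Expand $P_R(sh)=P_R(\sigma-\sigma g)$ in powers of $g$. Using $(4\sigma)^k\le(4\sigma)^q$ for $k>q$, and then \eqref{finite} and \eqref{lower}, we get
\[
|T(P_R(sh))|\le\varepsilon_R\sum_{k\ge1}(4\sigma)^kx_k\le C\varepsilon_R\sum_{k=1}^q\sigma^kx_k\le C\varepsilon_R\,T\bigl((1+sh)^{-n}\bigr).
\]

By (a) and (b), for large $R$ we have $T(F_R(sh))\ge0$ for all $s>0$ and $T\in\T$. Since $F_R$ is bounded and positive, (N3) gives $F_R(sh)\in\Phi(E)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Statement 1 follows from Theorem \ref{nec}.

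For statement 2, note that $h^\beta\in N(E)$ for all $\beta<1$, so $h\in N(E)$. If $\kappa(h)>1$, Lemma \ref{weight} gives condition 1 of Theorem \ref{suf}. If $h$ is bounded, condition 2 holds. This proves the first assertion. The closure of $\G_d(h)$ under locally uniform convergence is a convex cone, invariant under dilations, and we have just shown that it contains every $\M_n$. The ratio $\M_n(4nu)/\M_n(0)$ is the expectation of $e^{-nu/\tau}$, where $\tau$ has the gamma law of shape $n-d/2$. It tends to $e^{-u}$ locally uniformly as $n\to\infty$. By Bernstein's theorem, the closure contains every completely monotone generator.

Since $\varphi$ is positive near $0$, the function $K$ vanishes outside a cylinder exactly when $\varphi$ has compact support and $h$ is bounded. So statement 3 follows from statements 1 and 2. Statement 4 follows from them as well, because $\kappa(h^\beta)=\kappa(h)/\beta$.
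\end{proof}

\section{Some statements involving the spectrum of $h$}

In this section $E=\R^l$, and $\widehat\nu$ denotes the Fourier transform of $\nu$. We use Beurling's gap theorem \cite[Section VII.A]{Koo}: if $m$ is a nonzero finite complex measure on $\R$ and $\widehat m$ vanishes on an interval, then $\int_1^\infty r^{-2}\log|m|([r,\infty))\,dr>-\infty$.

\begin{theorem}\label{gap}
\begin{enumerate}
\item Let $\varphi$ have compact support, let $K\in\Phi(\R^d\times\R^l)$, and write $h^{-d/2}=\widehat\mu$. Then
\begin{equation}\label{tail}
\int_1^\infty\frac{\log\mu\{\|\omega\|\ge r\}}{r^2}\,dr>-\infty.
\end{equation}
\item If $h$ is real-analytic near $0$, then $\kappa(h)=0$.
\item Let $h=H-\widehat\nu$, where $\nu$ is a finite positive symmetric measure, and let $\kappa(h)>0$. Then $\nu$ satisfies \eqref{tail} in place of $\mu$, and for some $q\in\N$,
\begin{equation}\label{conv}
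\sum_{k\ge1}H^{-k}\nu^{*k}\le C\sum_{k=1}^q\nu^{*k}\qquad\text{on }\R^l\setminus\{0\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $u_1=\sup\{u:\varphi(u)\ne0\}$, and take $t_0$ with $h(t_0)>h(0)$. Choose $u$ with $\varphi(u)\ne0$ and $uh(t_0)>u_1h(0)$, and then $x$ with $\rho^2(x)=uh(t_0)$. The function $\tau\mapsto K(x,\tau t_0/\|t_0\|)$ vanishes near $0$ but not at $\tau=\|t_0\|$. By Bochner's theorem for $K$, it is the transform of a measure $m$ with $|m|([r,\infty))\le\mu\{\|\omega\|\ge r\}$. The gap theorem gives \eqref{tail}.

2. A positive measure whose transform is analytic near $0$ has exponentially small tails, so it violates \eqref{tail}. Thus $\G_d(h^\beta)=\emptyset$ for all $\beta>0$, and Theorem \ref{main} gives $\kappa(h)=0$.

3. Put $g=\widehat\nu/H$. By \eqref{finite}, the bounded function $\sum_{k\ge1}g^k-C\sum_{k=1}^qg^k$ belongs to $N(E)$. Then (N2) and Bochner's theorem give \eqref{conv}. By Theorem \ref{suf}, $\G_2(h)\ne\emptyset$. So \eqref{tail} holds for $\mu=\sum_{k\ge0}H^{-k-1}\nu^{*k}$, whose transform is $1/h$. Finally, \eqref{conv} gives $\mu\{\|\omega\|\ge r\}\le C\nu\{\|\omega\|\ge r/q\}$.
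\end{proof}

For regular spectral densities, the condition on the tail is also sufficient. The proof combines two known devices: the largest-jump estimate from the theory of subexponential distributions (cf.\ \cite{CNW}), and the exponential weights of Combes and Thomas \cite{CT}.

\begin{theorem}\label{regular}
Let $w$ be continuous, increasing and concave on $[0,\infty)$, with $w(0)=0$. Suppose that, for some $\varepsilon\in(0,1]$,
\[
\int_{\R^l}(1+\|\omega\|)^\varepsilon V(\omega)\,d\omega<\infty,\qquad V(\omega):=e^{w(2\|\omega\|)-2w(\|\omega\|)}.
\]
Let $h(t)=h(0)+\int(1-\cos(t,\omega))\nu(\omega)d\omega$, where $\nu$ is even and $C^{-1}\le\nu(\omega)e^{w(\|\omega\|)}\le C$.
\begin{enumerate}
\item If $\int_1^\infty w(r)r^{-2}dr=\infty$, then $\kappa(h)=0$.
\item If $\int_1^\infty(w(r)/r)^\varepsilon r^{-1}dr<\infty$, then $\kappa(h)\ge1$.
\end{enumerate}
In particular, when $\varepsilon=1$, we have $\G_d(h)\ne\emptyset$ if and only if $\int_1^\infty w(r)r^{-2}dr<\infty$.
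\end{theorem}

\begin{proof}
Put $\Delta(r)=w(2r)-w(r)$. We regard $w$ and $\Delta$ also as radial functions on $\R^l$. The function $w$ is subadditive, and $e^{-w}\le V=e^{\Delta-w}\le1$.

1. Since $e^{-w}$ decreases, the hypothesis on $V$ gives $e^{-w(r)}\le Cr^{-l-\varepsilon}$. So $e^{-(1-\delta)w}$ is integrable for some $\delta>0$, and $\int_{\|\omega\|\ge r}\nu\le Ce^{-\delta w(r)}$. Now apply statement 3 of Theorem \ref{gap}.

2. We may multiply $h$ by a constant so that $h(0)=2$. Then $h=H-\widehat\nu$ with $H=2+\int\nu$. Let $y$ be large; the constants below do not depend on it. Put $\eta=2\sqrt l\,w(y)/y$. Then $\eta\to0$ as $y\to\infty$, $1/\eta\le Cy$, and by concavity
\begin{equation}\label{lin}
w(r)\le w(y)+\frac{\eta r}{2\sqrt l},\qquad r\ge0.
\end{equation}
Split $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction of $\nu$ to the set $\{\eta\|\omega\|\le1+\Delta(\|\omega\|)\}$. Then $\nu_1e^{\eta\|\omega\|}\le CV$, and $\nu_2$ vanishes for $\|\omega\|\le1/\eta$. Using $e^a-1\le a^\varepsilon e^a$ for $a\ge0$, we get
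\begin{equation}\label{D}
\int\nu_1\,(e^{\eta\|\omega\|}-1)\,d\omega+\int\nu_2\,e^{\Delta}\,d\omega\le D:=C\eta^\varepsilon.
\end{equation}
We take $y$ so large that $D\le1/2$.

\emph{Powers of $\nu_2$.} If $r\ge r_1,\dots,r_{k-1}$, concavity gives $w(r+\sum r_j)\le w(r)+\sum\Delta(r_j)$. Split the convolution integral according to which of its $k$ variables has the largest norm. This yields
\begin{equation}\label{jump}
\nu_2^{*k}\le CkD^{k-1}e^{-w},\qquad k\ge1.
\end{equation}

\emph{Powers of $H-\widehat\nu_1$.} Let $\Re\zeta\ge-1$ and $|\Im\zeta|\le y$. The function $(H-\widehat\nu_1)^{-\zeta}$ is the transform of the measure
\[
\pi_\zeta=H^{-\zeta}\delta_0+u_\zeta(\omega)d\omega,\qquad u_\zeta=\sum_{j\ge1}\frac{(\zeta)_j}{j!}H^{-\zeta-j}\nu_1^{*j}.
\]
For $\|\xi\|\le\eta$, let $f_\xi$ be the transform of $\nu_1e^{(\xi,\cdot)}$. By \eqref{D}, $\int\nu_1e^{(\xi,\cdot)}\le H-1$ and $|\Im f_\xi|\le D$. Also $\|f_\xi\|_{L^2}\le C$, because $V\in L^2$. The series for $u_\zeta e^{(\xi,\cdot)}$ thus converges in $L^1$, and its transform is $(H-f_\xi)^{-\zeta}-H^{-\zeta}$.

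Each point of the segment from $H$ to $H-f_\xi(t)$ has real part at least $1$ and argument at most $D$ in modulus. So the last transform is bounded by $|\zeta|e^{Dy}|f_\xi|$, and Plancherel's theorem gives $\|u_\zeta e^{(\xi,\cdot)}\|_{L^2}\le C|\zeta|e^{Dy}$. Taking for $\xi$ the $2l$ vectors of length $\eta$ on the coordinate axes, we get the same bound for $u_\zeta e^{\eta\|\omega\|/\sqrt l}$. By \eqref{lin} and the Cauchy--Schwarz inequality,
\begin{equation}\label{pi}
\int e^w\,d|\pi_\zeta|\le(1+|\zeta|)\Lambda,\qquad\Lambda:=Cy^{l/2}e^{w(y)+Dy}.
\end{equation}
The same argument gives \eqref{pi} with $\tau\nu_1$ in place of $\nu_1$, uniformly for $0\le\tau\le1$.

\emph{Conclusion.} Let $\Re z=-1$ and $|\Im z|\le y$. Since $|\widehat\nu_2|<H-\widehat\nu_1$,
\[
h^{-z}=H^{-z}+z\,\widehat\nu_1\int_0^1(H-\tau\widehat\nu_1)^{-z-1}d\tau+\sum_{k\ge1}\frac{(z)_k}{k!}(H-\widehat\nu_1)^{-z-k}\,\widehat\nu_2^{\,k}.
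\]
Subadditivity gives $|\pi|*e^{-w}\le e^{-w}\int e^wd|\pi|$ for any measure $\pi$. By \eqref{jump} and \eqref{pi}, $h^{-z}-H^{-z}$ is therefore the transform of a function of modulus at most
\[
C\Lambda\Bigl(y^2+\sum_{k\ge1}\frac{(|z|)_{k+1}}{(k-1)!}D^{k-1}\Bigr)e^{-w}\le C\Lambda y^2(1-D)^{-|z|-2}\,\nu.
\]
For integrable $f$ we have $T(\widehat f\,)=\int|\sum_jc_je^{i(t_j,\omega)}|^2f(\omega)d\omega$, and $T$ annihilates constants. Thus the factor in front of $\nu$ bounds $L_1(\Im z)$. As $w(y)\le C\eta^\varepsilon y$, it follows that
\[
\sup_{|y'|\le y}\log L_1(y')\le C\log y+Cy\Bigl(\frac{w(y)}y\Bigr)^\varepsilon
\]
for all large $y$. Hence $1\in B(h)$. The final assertion follows from Theorem \ref{main}.
\end{proof}

\end{document}
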